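# Does ListFold prefer the better stock? Reversed long-short rankings under i.i.d. noise and the weights that prevent them

Claude

*Autonomous unpublished manuscript*

## Abstract

ListFold is a listwise learn-to-rank loss designed for long-short portfolios. We ask whether, with unlimited data, it gives the higher score to the stock whose return is stochastically larger. The answer is no, even when the returns are constants plus i.i.d. noise. For every smooth transformation function with positive derivative and every even $N\ge4$, there is such a market in which the true order $(1,\dots,N)$ is learned as $(1,N,N-1,\dots,2)$. For the exponential and sigmoid transformations this attains the exact worst-case Kendall correlation, $-1+4/N$. In large markets the exponential version also misranks stocks under Gaussian, logistic, Student and Gumbel noise. We then determine all the stage weights that repair the loss. For the exponential transformation each long-short pair must weigh at least twice as much as the next, and for the sigmoid no weights suffice.

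## 1 Introduction

A long-short factor strategy sorts stocks by a score, buys the head of the list and sells its tail. Since only the order matters, the score is increasingly fitted by learn-to-rank methods (Song et al., 2017; Poh et al., 2020; Lin et al., 2026). Losses taken from information retrieval attend mainly to the head. Zhang, Wu and Chen (2021) therefore proposed ListFold, which takes the observed list apart from both ends, one long-short pair at a time. They reported strong results on Chinese A-shares.

Their theorems concern a single observed list and a fixed collection of scores, and compare the ways of assigning those scores to the stocks. They also noticed that ListFold is not order sensitive, meaning that correcting a misplaced pair can raise the loss, and they suggested that this may be useful in a noisy market. In training, however, the list is random and the scores are free. This raises a question which, to our knowledge, has not been studied: *if one stock is better than another in the sense of stochastic dominance, does ListFold learn to rank it higher?*

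The existing theory does not decide this. The consistency theorem of Xia et al. (2008) requires order sensitivity. The negative results of Duchi et al. (2010) and Calauzènes et al. (2012) concern much richer families of label distributions than i.i.d. noise. Under i.i.d. noise the closest results are positive: a misspecified logit likelihood recovers the true order from uniformly sampled pairs or menus (Rajkumar and Agarwal, 2014; Nguyen, 2022). As we check below, ListMLE is also correct in every market considered here.

We give a three-part answer. First, ListFold can reverse every stock but one, whatever its transformation function, and for the two standard transformations it can never invert more pairs than that (Theorem 3.5). Secondly, the exponential version fails under the usual noise laws, including the Gaussian (Theorem 3.6). Thirdly, we find exactly which stage weights restore consistency (Theorem 3.7).

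Section 2 describes the markets and recalls ListFold. Section 3 introduces the weighted loss and proves the theorems. Section 4 works out the consequences for portfolios, and Section 5 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2 Backgrounds

### 2.1 Ordered Markets

Fix the factor values of $N=2n\ge4$ stocks, and let $X_1,\dots,X_N$ be their returns over the next period.

**Definition 1.** A market is *ordered* if the returns are independent, have everywhere positive densities, and have distinct distribution functions $F_1\le F_2\le\dots\le F_N$. A *shift market* is an ordered market of the form $X_i=\mu_i+\varepsilon_i$, with locations $\mu_1>\dots>\mu_N$ and i.i.d. noise $\varepsilon_i$.

In an ordered market, all investors who prefer more to less agree on the list $(1,\dots,N)$.

### 2.2 Overview of Consistency

The observed ranking $y=(y_1,\dots,y_N)$ lists the stocks by decreasing realized return. If $y$ has law $p$, the risk of a score vector $f\in\mathbb R^N$ under a loss $\mathcal L$ is
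$$R_p(f)=\sum_y p(y)\,\mathcal L(f,y).$$
Its minimizer is what an unrestricted scoring function learns from unlimited data. We call the list obtained by sorting the minimizer the *learned list*.

**Definition 2.** A loss is *consistent* on a class of ordered markets if, in each of them, the risk has a minimizer and every minimizer satisfies $f_1>\dots>f_N$.

### 2.3 ListFold

Throughout, the transformation function $\psi:\mathbb R\to(0,\infty)$ is strictly increasing and of class $C^3$, with $\psi'(0)>0$. Put
$$g=\log\psi,\qquad \varphi(x)=\psi(x)+\psi(-x),\qquad Z(S)=\sum_{u,v\in S,\ u\ne v}\psi(f_u-f_v).$$
The stocks that remain at stage $k$ are $S_k=\{y_k,\dots,y_{N+1-k}\}$. ListFold draws an ordered pair $(u,v)$ from $S_k$ with probability $\psi(f_u-f_v)/Z(S_k)$, and puts $u$ at the top and $v$ at the bottom. This defines a probability on rankings,
$$P_f(y)=\prod_{k=1}^n\frac{\psi(f_{y_k}-f_{y_{N+1-k}})}{Z(S_k)},$$
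and the loss is $-\log P_f(y)$.

The choices $\psi(x)=e^x$ and $\psi(x)=1/(1+e^{-x})$ are called ListFold-exp and ListFold-sgm. A single stage of ListFold-exp is the maxdiff model of Marley and Louviere (2005). Rankings built from repeated best and worst choices are studied by Marley and Pihlens (2012).

## 3 Our Model

### 3.1 Weighted ListFold

We give the stages positive weights $w_1,\dots,w_n$, as Lan et al. (2014) did for ListMLE:
$$\mathcal L(f,y)=\sum_{k=1}^n w_k\Big(\log Z(S_k)-g(f_{y_k}-f_{y_{N+1-k}})\Big).$$
Unless weights are mentioned, all of them equal 1, which is the original loss. Adding a constant to all the scores changes nothing.

For a stock $i$, let $s_i=1$ if it lies in the top half of $y$ and $s_i=-1$ otherwise, and put $m_i=\mathbb E s_i$. Let $d_i$ be the stage at which it is removed, and $i'$ the stock removed with it. Its *residual* is
$$U_i:=-\frac{\partial\mathcal L}{\partial f_i}=w_{d_i}s_i\,g'\big(s_i(f_i-f_{i'})\big)-\sum_{k\le d_i}w_k\lambda_i(S_k),\qquad \lambda_i(S)=\frac{\sum_{j\in S}\varphi'(f_i-f_j)}{Z(S)}.\tag{1}$$
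At a minimizer of the risk, $\mathbb E U_i=0$ for every $i$.

When $\psi$ is exponential, write $A(S)=\sum_{j\in S}e^{f_j}$ and $B(S)=\sum_{j\in S}e^{-f_j}$. Then $Z=AB-|S|$ and $AB\ge|S|^2$, so for $i\in S$,
$$\lambda_i(S)=\kappa\Big(\frac{e^{f_i}}{A(S)}-\frac{e^{-f_i}}{B(S)}\Big),\qquad \kappa=\frac{AB}{Z}\in[1,2],\qquad |\lambda_i(S)|<1.\tag{2}$$
The last bound holds because $\lambda_i(S)$ is the probability that $i$ is drawn for the top minus the probability that it is drawn for the bottom.

The loss need not be convex for general $\psi$, so we need some control of its global minimizers. Call a law $p$ *regular* if, on a neighbourhood of $p$, the risk has a unique minimizer $\hat f$ on the hyperplane $\sum_i f_i=0$, the Hessian $H$ at $\hat f$ is positive definite on that hyperplane, and $\hat f$ depends continuously on the law. By the implicit function theorem $\hat f$ is then continuously differentiable, with
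$$D\hat f(p)\,\nu=H^{-1}\sum_y\nu(y)\,U(\hat f(p),y).\tag{3}$$
By uniqueness, exchangeable stocks receive equal scores.

**Lemma 3.1.** *(a) For exponential or sigmoid $\psi$ and any weights, the loss is convex and every law of full support is regular.*

*(b) For every $\psi$ and unit weights, the uniform law $p^u$ is regular, and*
$$\hat f(p)=\frac{N-1}{N g'(0)}\,m(p)+o(\|p-p^u\|).\tag{4}$$

**Lemma 3.2.** *Fix $N$, the weights and a nonempty proper set $T$ of stocks, and let $\psi$ be exponential. Consider laws of full support under which the stocks of $T$ are exchangeable. If the probability that $T$ fills the last $|T|$ places tends to 1, then $\hat f_i-\hat f_j\to\infty$ for all $i\notin T$ and $j\in T$.*

**Lemma 3.3.** *Let $i<j$ in an ordered market. Then $m_i>m_j$. Moreover, take a differentiable convex loss that is invariant under relabelling the stocks and shifting the scores, and whose risk is coercive on $\sum_l f_l=0$. Suppose that, whenever $f_i=f_j$, moving $i$ up one place in $y$ strictly increases $U_i-U_j$. Then every minimizer has $f_i>f_j$.*

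### 3.2 Theoretical Analysis

A small example shows the difficulty. Take four stocks, and let all rankings be equally likely, except that the completely wrong ranking $(4,3,2,1)$ never occurs. Solving $\mathbb EU=0$ for ListFold-exp gives
$$\hat f\approx(0.032,\ 0.034,\ -0.034,\ -0.032),$$
so the learned list is $(2,1,4,3)$.

The reason is visible in (1). With unit weights, finishing first and finishing $n$-th earn the same reward $s_i=1$. They differ only in the number of terms $\lambda_i(S_k)$ that the stock pays. These terms are negative in the company of higher-scored stocks, and then it is better to finish lower.

The next lemma turns this effect into a shift market. Let the noise have a density. Let $\mu_1\ge\dots\ge\mu_N$ be equal on a block $G$ of at least two stocks and otherwise distinct. Suppose that the ranking law $p^0$ is regular, with minimizer $f^0$, and fix a jump size $J$. For distinct $i,j\in G$, let $\rho_{ij}$ be the ranking law when $\varepsilon_i=\varepsilon_j=J$, the tie is broken in favour of $i$, and the other noises are drawn as usual. Put
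$$\Gamma=\mathbb E_{\rho_{ij}}\big[U_i(f^0,y)-U_j(f^0,y)\big].$$
By symmetry, $\Gamma$ does not depend on the pair.

**Lemma 3.4.** *For any weights, if $\Gamma<0$, there are shift markets with regular ranking laws whose learned scores are arbitrarily close to $f^0$ and satisfy $\hat f_i<\hat f_j$ for all $i<j$ in $G$.*

*Proof.* Replace each noise by $J$, independently, with probability $\eta$. Ties then occur only between jumping stocks of $G$. Let $p_\eta$ be the ranking law when ties favour the smaller index, and $\bar p_\eta$ the law when they are broken uniformly at random. Both tend to $p^0$ as $\eta\to0$, and
$$p_\eta-\bar p_\eta=\frac{\eta^2}{2}\sum_{i<j\text{ in }G}(\rho_{ij}-\rho_{ji})+O(\eta^3).$$
Exchanging two stocks with equal scores exchanges their residuals and leaves the others unchanged. So (3), together with the continuity of the derivative, gives
$$\hat f(p_\eta)-\hat f(\bar p_\eta)=\frac{\eta^2\Gamma}{2}\,H^{-1}\sum_{i<j\text{ in }G}(e_i-e_j)+o(\eta^2),$$
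where the $e_i$ are the coordinate vectors and $H$ is the Hessian for $p^0$.

The matrix $H$ commutes with the permutations of $G$. Hence the vectors $e_i-e_j$ are eigenvectors with a common positive eigenvalue. The coordinates of $\sum(e_i-e_j)$ strictly decrease along $G$, while $\hat f(\bar p_\eta)$ is constant on $G$. Since $\Gamma<0$, the scores $\hat f(p_\eta)$ strictly increase along $G$ for small $\eta$.

Fix such an $\eta$. Replace $\mu_i$ by $\mu_i-i\delta$, and add to each noise an independent centred Gaussian of standard deviation $\delta^2$. This is a shift market, and its ranking law tends to $p_\eta$ as $\delta\to0$. The strict inequalities persist by continuity. ∎

**Theorem 3.5.** *For every $\psi$ and every even $N\ge4$, there is a shift market in which ListFold learns the list*
$$(1,N,N-1,\dots,2),$$
*which inverts $\binom{N-1}{2}$ pairs. Neither ListFold-exp nor ListFold-sgm inverts more than $\binom{N-1}{2}$ pairs in any ordered market.*

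*Proof.* Take noise uniform on $[0,1]$, locations $(a,0,\dots,0)$ with $a>0$ small, and $G=\{2,\dots,N\}$. The law $p^0$ is within $O(a)$ of the uniform law, so it is regular. The shift moves a mass $a$ of the return of stock 1 from $[0,a]$ to $[1,1+a]$, so $m_1=2a+o(a)$. By (4), up to a constant,
$$f^0=(\tau,0,\dots,0),\qquad \tau=\frac{2a}{g'(0)}+o(a)>0.$$
By Lemma 3.4 it suffices to find a jump with $\Gamma<0$. We use the expansion
$$\varphi'(\tau)=2\psi''(0)\tau+o(\tau^2).$$
Let $Z_2$ be the value of $Z$ on a set consisting of stock 1 and $N-3$ others. It has a positive limit as $a\to0$.

For $J=2$, the stocks $i,j$ take places 1 and 2. By (1),
$$U_i-U_j=g'(-f_{y_N})-g'(-f_{y_{N-1}})+\lambda_j(S_2).$$
Let $\pi_1$ and $\pi_2$ be the probabilities under $\rho_{ij}$ that stock 1 is last and second to last. Both tend to $1/(N-2)$, and
$$\Gamma=(\pi_1-\pi_2)\big(g'(-\tau)-g'(0)\big)-(1-\pi_1)\frac{\varphi'(\tau)}{Z_2}.\tag{5}$$

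⋄ CASE 1: $\psi''(0)>0$. The first term of (5) is $o(a)$, and the second is negative of order $a$. So $\Gamma<0$.

⋄ CASE 2: $\psi''(0)=0$. The second term is $o(a^2)$. Since $g''(0)=-g'(0)^2$, we have $g'(-\tau)-g'(0)\sim g'(0)^2\tau$. Integration by parts gives
$$\pi_2\ge\int_a^1(N-3)\,x(1-x)^{N-4}dx=a(1-a)^{N-3}+\int_a^1(1-x)^{N-3}dx=a(1-a)^{N-3}+\pi_1.$$
So the first term is at most $-ca^2$ for some $c>0$, and $\Gamma<0$.

⋄ CASE 3: $\psi''(0)<0$. Take $J=-1$ instead, so that $i,j$ take places $N-1$ and $N$. Let $\pi_1'$ and $\pi_2'$ be the probabilities that stock 1 is first and second. They also tend to $1/(N-2)$, and (1) gives
$$\Gamma=(\pi_1'-\pi_2')\big(g'(\tau)-g'(0)\big)+(1-\pi_1')\frac{\varphi'(\tau)}{Z_2}.$$
The first term is $o(a)$, and the second is negative of order $a$. This proves the first assertion.

For the second, let $i$ be the first stock and $j$ the last stock of the learned list. For both transformations, $g$ is concave and $\varphi'\ge0$ on $[0,\infty)$. So (1) gives $U_i\le g'(0)s_i$ and $U_j\ge g'(0)s_j$. Taking expectations, $m_i\ge0\ge m_j$, and Lemma 3.3 yields $i<j$. Every other stock is therefore in the correct order with at least one of $i$ and $j$. At least $N-1$ pairs are correct, and at most $\binom N2-(N-1)=\binom{N-1}2$ are inverted. ∎

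The noise in this proof has a rare jump of almost fixed size. Our second theorem needs no jump and keeps the noise as given.

**Theorem 3.6.** *Let the noise have a positive density and a quantile function $Q$ with*
$$\liminf_{t\downarrow0}\frac{Q(t^2)}{Q(t)}>1\qquad\text{or}\qquad\liminf_{t\downarrow0}\frac{Q(1-t^2)}{Q(1-t)}>1.\tag{6}$$
*For every $C>0$ there is a shift market with this noise, containing two stocks $u$ and $v$, in which ListFold-exp learns*
$$\hat f_u<\hat f_v-C\qquad\text{although}\qquad\mu_u>\mu_v+C.$$

*Proof.* We place $v$ where it often survives to the last stages in the company of higher-scored stocks, and $u$ too high for this to happen often.

Negating the returns negates the learned scores, so we may assume the first condition in (6). It is unaffected by shifting the noise, so we may also assume that the median is 0. Put $q(x)=-Q(e^{-x})$. For some $\beta>1$ we have $q(2x)\ge\beta q(x)$ for all large $x$. Iterating gives a constant $\theta\in(0,1/2)$ with
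$$q(K-2)\ge2q(\theta K)\quad\text{for large }K.\tag{7}$$
It also shows that $q$ grows at least like a power. Hence the length of
$$I=\big[-q(K+\tfrac14),\,-q(K-\tfrac14)\big]$$
is not $O(1/K)$. Let $K\to\infty$ along a sequence with $K|I|\to\infty$. All constants below depend only on the noise and on $C$.

⋄ STEP 1: the market. Cover $[-1,1]$ by at most $3/\min(1,|I|)$ intervals of length $|I|$, each meeting $[-1,1]$. Let $\mu_v$ be the translation that carries the most probable of them onto $I$. Then $\pi:=\mathbb P(X_v\in I)$ satisfies $K\pi\to\infty$, and $\mu_v\le1-q(K-\frac14)$. Put $\mu_u=-q(\theta K)$. By (7), $\mu_u-\mu_v\to\infty$.

Let $h=\lceil K\rceil$. Add $M=\lceil he^K\rceil$ *ordinary* stocks with location 0, and $k_0=M+2-2h$ *junk* stocks with a common location. Thus $n=k_0+h$. Write $f$ for the learned scores, shifted so that the ordinary stocks have score 0. Let $\mathcal E$ be the event that the junk stocks fill the last $k_0$ places. By Lemma 3.2, for each $K$ we can take their location so low that
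$$\mathbb P(\mathcal E^c)\le\min(1/N,\ \pi/4),\qquad e^{f_{\rm junk}}\le e^{f_u}/N.\tag{8}$$
Call the lowest $2h$ of the non-junk stocks the *core*. On $\mathcal E$, each of the first $k_0$ stages removes one junk stock from the bottom and one non-junk stock from the top, and $S_{k_0+1}$ is the core.

⋄ STEP 2: three events. The number $Y(x)$ of ordinary returns below $-q(x)$ is binomial with parameters $M$ and $e^{-x}$, and is independent of $X_u$ and $X_v$. For large $K$ the following hold.

- **(a)** With probability at least $1/4$, at most $2Me^{-\theta K}$ ordinary stocks lie below $u$. Indeed, $\mathbb P(X_u\le-q(\theta K))=1/2$, and Markov's inequality applies to $Y(\theta K)$.
- **(b)** The stock $u$ is in the core with probability $O(1/h)$. Indeed, $\mathbb P(X_u\le-q(K-2))\le e^{-\theta K}$ by (7). Also $\mathbb EY(K-2)>7h$, so $\mathbb P(Y(K-2)<2h)=O(1/h)$ by Chebyshev's inequality.
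- **(c)** With probability at least $\pi/4$, the event $\mathcal E$ holds and $v$ is present in at least $h/2$ of the last $h$ stages. Indeed, with probability tending to 1, $Y(K+\frac14)\ge0.7h$ and $Y(K-\frac14)\le1.3h$. If also $X_v\in I$, then $v$ has at least $0.7h-2$ core stocks on each side.

⋄ STEP 3: the score of $u$. Put
$$\alpha_i=\mathbb E\sum_{k\le d_i}\frac{e^{f_i}}{A(S_k)},\qquad \beta_i=\mathbb E\sum_{k\le d_i}\frac{e^{-f_i}}{B(S_k)}.$$
The equation $\mathbb EU_i=0$, the bound $|m_i|\le1$ and (2) give
$$\alpha_i\le1+2\beta_i,\qquad \beta_i\le1+2\alpha_i.\tag{9}$$
Every summand is at most 1, so $\mathcal E^c$ contributes at most 1 to each expectation.

On $\mathcal E$, each of the first $k_0$ stages contains a junk stock, and by (8) it contributes at most $1/N$ to the sum defining $\beta_u$. By (b), the last $h$ stages contribute $O(1)$ in expectation. So $\beta_u=O(1)$, and $\alpha_u=O(1)$ by (9).

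Suppose that $f_v\le f_u+C$ for infinitely many $K$ in our sequence, and restrict to those. Write $x=e^{f_u}$. With probability at least $1/8$, both $\mathcal E$ and the event in (a) hold, and $u$ is outside the core. Then for every integer $l\in[2Me^{-\theta K},M]$, some stage $k\le d_u$ contains exactly $l$ ordinary stocks. At that stage $A(S_k)\le l+(2+e^C)x$. Therefore
$$\alpha_u\ge\frac18\sum_l\frac{x}{l+(2+e^C)x}\ge\frac{\min(x,1)}{8(3+e^C)}\big(\theta K-O(1)\big).$$
It follows that $e^{f_u}=O(1/K)$, and hence $e^{f_v}=O(1/K)$.

⋄ STEP 4: the score of $v$. On $\mathcal E$ the number of non-junk stocks strictly decreases from stage to stage. A stage with $l+2$ of them has $A(S_k)\ge l$. Bounding the last stage by 1, we get
$$\alpha_v\le2+e^{f_v}(1+\log M)=O(1).$$
So $\beta_v=O(1)$ by (9).

On the other hand, on $\mathcal E$ the last $h$ stages have $B(S_k)\le2h+(1+e^C)e^{-f_v}$. By (c),
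$$\beta_v\ge\frac{\pi h}{8\,(2he^{f_v}+1+e^C)}\longrightarrow\infty,$$
because $he^{f_v}=O(1)$ and $\pi h\to\infty$. This contradiction shows that $f_v>f_u+C$ for large $K$. Finally, perturb the locations slightly to make them distinct, and relabel the stocks. Both strict inequalities persist by Lemma 3.1(a). ∎

**Remark 1.** The ratio in (6) tends to $\sqrt2$ for Gaussian noise, to 2 for logistic and Laplace noise, and to infinity for Student noise. It tends to 2 in the upper tail of Gumbel noise, so ListFold-exp also misranks Plackett–Luce data.

**Remark 2.** In a Gaussian shift market, exchanging two returns into the correct order increases the joint density. So $(1,\dots,N)$ is the unique most probable ranking. Theorem 3.6 thus shows that ListFold-exp is not statistically consistent with the permutation-level 0-1 loss, even on Gaussian markets. This does not contradict the fixed-score theorems of Zhang, Wu and Chen.

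Decreasing weights make a higher finish earn a larger reward. Our last theorem says how fast they must decrease.

**Theorem 3.7.** *Fix $N=2n\ge4$ and positive weights. Weighted ListFold-sgm is not consistent on shift markets. For weighted ListFold-exp the following are equivalent:*

1. *it is consistent on shift markets;*
2. *it is consistent on ordered markets;*
3. *$w_k\ge2w_{k+1}$ for $k=1,\dots,n-1$.*

*Proof.* For the sigmoid, $\lambda_i=0$ and $g'(x)=1/(1+e^x)$. Use the uniform noise and the locations $(a,0,\dots,0)$ from Theorem 3.5, but let $a\uparrow1$. The ranking law has full support for $a<1$, and $f^0=(\tau,0,\dots,0)$. The equation $\mathbb EU_1=0$ reads
$$e^\tau=\frac{\mathbb E[w_{d_1}\mathbf 1_{s_1=1}]}{\mathbb E[w_{d_1}\mathbf 1_{s_1=-1}]},$$
so $\tau\to\infty$. With $J=-1$, stock 1 is first with probability tending to 1, and
$$\Gamma=\mathbb E_{\rho_{ij}}\big[w_1g'(f_{y_1})-w_2g'(f_{y_2})\big]\longrightarrow-\frac{w_2}{2}.$$
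Lemma 3.4 gives the first assertion. Now let $\psi$ be exponential. Clearly 2 implies 1.

⋄ 3 implies 2. We check the hypothesis of Lemma 3.3. If $f_i=f_j$, then
$$U_i-U_j=s_iw_{d_i}-s_jw_{d_j}-\sum_kw_kc_k,\qquad c_k=\lambda_i(S_k)\mathbf 1_{i\in S_k}-\lambda_j(S_k)\mathbf 1_{j\in S_k}.$$
Here $c_k=0$ if $S_k$ contains both stocks or neither, and $|c_k|<1$ otherwise.

Move $i$ up one place. If it crosses the middle of the list, no $S_k$ changes and $U_i-U_j$ increases by at least $2w_n$. Otherwise $i$ passes between two stages $k$ and $k+1$. Then $s_iw_{d_i}$ increases by $w_k-w_{k+1}$, and only $S_{k+1}$ changes.

- If the overtaken stock is not $j$, then $c_{k+1}$ vanishes either before or after the move. The total increase exceeds $w_k-2w_{k+1}\ge0$.
- If it is $j$, the first two terms increase by $2(w_k-w_{k+1})$, and $c_{k+1}$ changes by less than 2. The total increase exceeds $2(w_k-2w_{k+1})\ge0$.

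⋄ 1 implies 3. Suppose $w_k<2w_{k+1}$. Take $\mu_l=N-1-l$ for $l\le N-2$, and location 0 on $G=\{N-1,N\}$. Let the noise be centred Gaussian with variance tending to 0, and put $J=N-k-\frac12$. Exactly $k-1$ locations exceed $J$. So under $\rho_{ij}$ the stocks $i,j$ take places $k,k+1$ with probability tending to 1. On that event,
$$U_i-U_j=w_k-w_{k+1}+w_{k+1}\lambda_j(S_{k+1}),$$
and $j$ is the only member of $G$ in $S_{k+1}$. By Lemma 3.2 its score falls infinitely far below the scores of the others, so $\lambda_j(S_{k+1})\to-1$ by (2). The residuals are bounded, so $\Gamma\to w_k-2w_{k+1}<0$. Lemma 3.4 gives a shift market with $\hat f_{N-1}<\hat f_N$. ∎

## 4 Portfolio studies

The figures in this section come from closed formulas. We use $N=80$, the size of the stock pool of Zhang, Wu and Chen.

### 4.1 Portfolio Metric

The reversed stocks in Theorem 3.5 have nearly equal locations. In general ordered markets the same reversal occurs with any spread of expected returns.

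**Corollary 4.1.** *For every $\psi$ and all $r_1>\dots>r_N$, there is an ordered market with $\mathbb EX_i=r_i$ in which ListFold learns $(1,N,\dots,2)$.*

*Proof.* Keep $\mu$, $J$ and $\eta$ from the proofs of Theorem 3.5 and Lemma 3.4. With probability $1-\eta$ let $X_i=\sigma(\mu_i+\varepsilon_i)$, where $\varepsilon_i$ is uniform on $[0,1]$. With probability $\eta$ let $X_i$ equal
$$J_i=\big(r_i+c-(1-\eta)\sigma(\mu_i+\tfrac12)\big)/\eta.$$
For small $\sigma>0$ the $J_i$ strictly decrease. If $c$ has the sign of $J$ and $|c|$ is large, the ranking law is exactly $p_\eta$. The returns are stochastically ordered and have means $r_i+c$. Now subtract $c$, and add i.i.d. centred Gaussians of small variance. ∎

For equally spaced expected returns $r_i=N+1-i$, buying the first $k$ stocks of this list and selling the last $k$ earns $k^2-(k-1)N$ on average. The true list earns $k(N-k)$.

| Stocks per leg, $k$ | 1 | 2 | 4 | 8 | 40 |
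|---|---|---|---|---|---|
| Learned / optimal expected profit | 0.01 | −0.49 | −0.74 | −0.86 | −0.95 |

In this market the decile portfolio loses 86% of what it could have gained.

### 4.2 Rank Metric

By Theorem 3.5, the smallest possible Kendall correlation between the learned and true lists is exactly $-1+4/N$ for both standard transformations. For 80 stocks this is $-0.95$. The list $(1,N,\dots,2)$ has Spearman correlation $-1+6/(N+1)\approx-0.93$ with the true list.

### 4.3 Robustness

All the failures in Theorems 3.5–3.7 are strict inequalities at regular laws. They survive small changes of the ranking law, including weak dependence between stocks. They also hold almost surely for the empirical minimizer, once enough independent periods have been observed.

They are nevertheless worst cases, and they do not dispute the reported backtest. The markets of Theorem 3.6 are very large, and the theorem concerns only one pair. For fixed $N$ and standard Gaussian noise, ListFold is correct when the locations are close enough together. Indeed, $\hat f_i-\hat f_j$ is continuously differentiable near $\mu=0$ and vanishes when $\mu_i=\mu_j$. By (4), its derivative at 0 along $e_i-e_j$ is a positive multiple of $\mathbb E[(s_i-s_j)(\varepsilon_i-\varepsilon_j)]>0$.

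The repair in Theorem 3.7 has a statistical price. At the uniform law, the residual of weighted ListFold-exp has covariance $\frac{2}{N-1}\sum w_k^2$ and the Hessian is $\frac{2}{N-1}\sum w_k$, both as multiples of the identity on $\sum f_i=0$. By (3) and the delta method, the asymptotic variance of the fitted scores is proportional to
$$\frac{\sum_k w_k^2}{\big(\sum_k w_k\big)^2}.$$
This equals $1/n$ for unit weights. Consistent weights satisfy $\sum_{l>k}w_l<w_k$, so for them it exceeds $1/3$. With 80 stocks and no signal, every consistent weighting therefore multiplies the variance by more than 13.

An alternative is to give up the folding. The ListMLE loss is $\sum_k(\log A(T_k)-f_{y_k})$, where $T_k=\{y_k,\dots,y_N\}$. When $f_i=f_j$, it has
$$U_i-U_j=\sum_k\frac{e^{f_i}}{A(T_k)}\big(\mathbf 1_{j\in T_k}-\mathbf 1_{i\in T_k}\big).$$
Moving $i$ up one place changes a single term and strictly increases it. The risk is convex and coercive, as in the proof of Lemma 3.1(a). So ListMLE is consistent on ordered markets by Lemma 3.3. The same argument covers its mirror image, with the list reversed and the scores negated. It also covers the sum of the two on one score vector, which treats the long and short legs alike.

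## 5 Conclusion

We asked whether ListFold learns to prefer a stochastically better stock. Under i.i.d. noise it can reverse all but one of the stocks, and no transformation function in our class prevents this. The exponential version fails even under Gaussian noise. Weights make that version consistent exactly when they at least halve at every stage, which concentrates the loss on the outermost few pairs.

We have not determined the smallest Gaussian market in which ListFold-exp fails. It also remains open whether ListFold-sgm is consistent under log-concave noise, and whether slowly decreasing weights suffice for ListFold-exp in that class. An empirical comparison of these repairs would be a useful next step.

## Appendix A. More on the learned scores

**Proof of Lemma 3.1.** (a) Each stage of the loss is nonnegative. It is convex, because $\log Z$ is a log-sum-exp function for the exponential and a constant for the sigmoid. The last stage is
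$$w_n\log\big(1+e^{-c(f_{y_n}-f_{y_{n+1}})}\big),$$
with $c=2$ and $c=1$ respectively. Under full support, every ordered pair occurs there with positive probability. So on $\sum f_i=0$ the risk is coercive and has a positive definite Hessian everywhere. The minimizer is the unique critical point, and it is continuous by the implicit function theorem.

(b) Since $P_0=p^u$, the inequality $R_p(f)\le R_p(0)$ is equivalent to $\mathrm{KL}(p\|P_f)\le \mathrm{KL}(p\|p^u)$. As $p\to p^u$, Pinsker's inequality gives $P_f\to p^u$, uniformly over such $f$. Two rankings that differ only in the order of their middle pair $\{i,j\}$ have probability ratio $\psi(f_i-f_j)/\psi(f_j-f_i)$. This ratio strictly increases in $f_i-f_j$ and equals 1 at 0. Hence the set $\{f:\sum f_i=0,\ R_p(f)\le R_p(0)\}$ shrinks to $\{0\}$.

At $f=0$, formula (1) gives $U=g'(0)s$. The Hessian of $R_{p^u}$ there is the Fisher information $g'(0)^2\,\mathbb E[ss^{\top}]$, which is $g'(0)^2N/(N-1)$ times the identity on the hyperplane. So for $p$ near $p^u$, the risk has a positive definite Hessian on a fixed ball containing the set above. This proves regularity, and (3) gives (4). ∎

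**Proof of Lemma 3.2.** Put $\chi(u,v)=\mathbf 1_{u\in T}-\mathbf 1_{v\in T}$, and let $\bar\chi_k$ be its mean when $(u,v)$ is drawn from $S_k$ by the fitted model. Then
$$\sum_{j\in T}U_j=\sum_kw_k\big(\chi(y_k,y_{N+1-k})-\bar\chi_k\big).$$
This sum is bounded by $2\sum w_k$ and has expectation 0. When $T$ fills the last places, the observed pair minimizes $\chi$ at every stage, so the sum is at most $-w_1(1+\bar\chi_1)$. The number $\bar\chi_1$ does not depend on $y$, and therefore $\bar\chi_1\to-1$. Thus every pair outside $T^c\times T$ has first-stage probability tending to 0.

A most probable pair $(u,v)$ has probability at least $N^{-2}$, so it eventually lies in $T^c\times T$. Fix $i\notin T$. If $u\ne i$, the pair $(u,i)$ is $e^{\hat f_v-\hat f_i}$ times as probable as $(u,v)$. If $u=i$, the pair $(v,i)$ is $e^{2(\hat f_v-\hat f_i)}$ times as probable. In both cases $\hat f_i-\hat f_v\to\infty$, and $\hat f$ is constant on $T$. ∎

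**Proof of Lemma 3.3.** Let $\Delta(y)$ be either $s_i-s_j$, or $U_i-U_j$ at a score vector with $f_i=f_j$. It changes sign when $i$ and $j$ are exchanged. It does not decrease when $i$ moves up, and it strictly increases when $i$ moves from last to first.

Put $X_i'=F_j^{-1}(F_i(X_i))$. Then $X_i'\le X_i$, with strict inequality with positive probability. If $X_i'$ replaces $X_i$, the stocks $i$ and $j$ become exchangeable and $\Delta$ has mean 0. Raising $X_i'$ back to $X_i$ never lowers $\Delta$. With positive probability all the other returns lie between these two values, and then $\Delta$ strictly increases. So $\mathbb E\Delta>0$, and in particular $m_i>m_j$.

Now let $f'$ minimize the risk subject to $f_i=f_j$. Its gradient there is $-\gamma(e_i-e_j)$, where $2\gamma=\mathbb E(U_i-U_j)>0$. So $f'$ is not an unconstrained minimizer. By convexity, every $f$ with $f_i\le f_j$ satisfies
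$$R_p(f)\ge R_p(f')-\gamma(f_i-f_j)\ge R_p(f'),$$
and is not a minimizer either. ∎
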